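# Finite-sample valid and asymptotically efficient inference in Cox's model with grouped survival times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survival times from Cox's proportional hazards model are grouped into intervals, the baseline hazard can no longer be removed by an unbiased estimating function: for generic relative risks, a risk set admits none but zero. We show that it can be removed by an inequality. Form the marginal likelihood ratio of ranks for a tied set, with one member designated as the last to fail, and minimize over that member. The result has expectation at most 1 for every baseline hazard. Provided that censoring and covariate changes occur at interval boundaries, this gives tests and confidence regions that are valid in finite samples, simultaneously over follow-up, for any numbers of ties, intervals and strata. Without ties, the statistic is Cox's partial likelihood ratio. We also consider $n$ independent subjects, identically distributed within $o(n^{1/2})$ strata, with bounded covariates, bounded cumulative baseline hazards and nonsingular limiting information. Along any sequence of time grids, the statistic is then asymptotically optimal against local alternatives, and the Kalbfleisch–Prentice marginal likelihood estimator attains the information bound.

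## 1 Introduction

Cox's (1972) partial likelihood has two properties with continuous survival times. It removes the baseline hazard in finite samples, in that its likelihood ratios are martingales whatever the baseline. It is also asymptotically efficient. Recorded times, however, are rounded to days, months or years. This raises the question of whether both properties can be kept, for the same hazard ratio, however many ties the rounding produces.

Existing methods fall into three groups. The first approximates the partial likelihood (Peto 1972; Breslow 1974; Efron 1977). These estimators are in general inconsistent for the hazard ratio under heavy grouping.

The second changes the model. Cox's (1972) hazard odds model has a conditional likelihood, which Baer (2026) shows to be efficient when there are finitely many mass points. Tan (2020), the starting point of this work, constructs simple estimating functions in hazard probability and odds models; see also Prentice & Kalbfleisch (2003). Tan's functions are unbiased given each risk set, which suits them to both few and many ties. The coefficients in these models, unlike the continuous-time hazard ratio, change with the grid.

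The third group keeps Cox's model and accounts for the grouping. Prentice & Gloeckler (1978) maximize the likelihood with one nuisance parameter per interval. Kalbfleisch & Prentice (1973), following a suggestion also found in Peto (1972), sum the partial likelihood over the orderings of tied events. Cho et al. (2025) study a Poisson-binomial partial likelihood under shrinking intervals. None of these gives a finite-sample guarantee.

Finite-sample inference from partial likelihood martingales is developed by ter Schure et al. (2020) and in *Test martingales for right-censored data* (2026). Their treatments of ties rest on the hypergeometric law that holds under equal hazards. A confidence region requires a test of every hazard ratio, and that law is then unavailable. Universal inference (Wasserman et al. 2020) applies, but it pays for maximization over every baseline parameter and does not reduce to the partial likelihood.

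We obtain the following results for the grouped Cox model.

- A small modification of the Kalbfleisch–Prentice likelihood ratio is a supermartingale at the true coefficient, for every baseline hazard (Theorem 1 and Corollary 1). No condition is placed on risk-set sizes, ties or covariate values.
- The modification changes the log likelihood ratio by an explicitly bounded amount. Without delayed entry, the bound does not depend on the number of intervals (Theorem 2).
- Under the sampling and boundedness conditions of Section 4, the modification is asymptotically negligible and the marginal likelihood is efficient, along arbitrary sequences of grids (Theorem 3). A test with guaranteed level can then agree with the usual likelihood ratio test with limiting probability arbitrarily close to 1 (Corollary 2).

The main technical point is a representation. The set of failures in an interval has the law of a random ranking stopped when its initial segment first enters a random increasing family of sets. The likelihood ratio for this stopped ranking depends on only one unobserved item, the identity of its last member. To our knowledge, this representation and its consequences are new.

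## 2 Data and models

Let $R_1,\ldots,R_J$ be the risk sets, one for each time interval and stratum, listed in order of time. Subject $i\in R_j$ has covariates $x_{ji}\in\mathbb R^p$ and event indicator $D_{ji}$. Write $D_j=\{i\in R_j:D_{ji}=1\}$, $r_j=|R_j|$ and $d_j=|D_j|$.

**Assumption 1.** There is a filtration $(\mathcal F_j)$ such that $D_j$ is $\mathcal F_j$-measurable, while $R_j$, its covariates and an unknown number $\lambda_j\ge0$ are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the indicators $D_{ji}$ are independent, with
$$
P(D_{ji}=1\mid\mathcal F_{j-1})=1-\exp\{-\lambda_j\exp(x_{ji}^{\mathrm T}\beta^*)\},\qquad i\in R_j. \tag{1}
$$

Model (1) results from grouping Cox's model when censoring and covariate changes occur at interval boundaries. Then $\lambda_j$ is the increment of the cumulative baseline hazard, and $\beta^*$ is the continuous-time log hazard ratio, whatever the grid. Assumption 1 permits delayed entry, time-dependent covariates and censoring that responds to the past.

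For a single risk set $R$ we drop $j$. Given positive weights $w=(w_i)_{i\in R}$, write $w(G)=\sum_{i\in G}w_i$. Under (1), with $w_i=\exp(x_i^{\mathrm T}\beta^*)$, the event set has probability
$$
P_\lambda(D)=\mathrm e^{-\lambda w(R\setminus D)}\prod_{i\in D}(1-\mathrm e^{-\lambda w_i}).
$$
Equivalently, $D=\{i:T_i\le\lambda\}$, where the $T_i$ are independent exponential variables with rates $w_i$.

## 3 Finite-sample inference

**Rank probabilities.** Let $K(D;w)$ be the probability that the members of $D$ have the $d$ smallest $T_i$, with $K(\emptyset;w)=1$. For $i\in D$, let $K_i(D;w)$ be the probability that, in addition, $i$ is the last of them. Then
$$
K_i(D;w)=\int_0^\infty w_iP_t(D\setminus i)\,\mathrm dt,\qquad K(D;w)=\sum_{i\in D}K_i(D;w)\quad(D\ne\emptyset). \tag{2}
$$
These one-dimensional integrals are of the kind used by DeLong et al. (1994). The Kalbfleisch–Prentice log likelihood is
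$$
\ell(\beta)=\sum_{j=1}^J\log K\{D_j;w_j(\beta)\},\qquad w_j(\beta)=\{\exp(x_{ji}^{\mathrm T}\beta)\}_{i\in R_j}.
$$

**Limits of conditional unbiasedness.** Tan's (2020) approach cannot be carried over to model (1). The following elementary fact is related to Chamberlain's (2010) result for pairs.

**Proposition 1.** *Suppose that the sums $w(G)$, $G\subseteq R$, are distinct. This holds for almost every $\beta^*$ if the $x_i$ are distinct. If $\sum_DP_\lambda(D)\psi(D)$ is constant in $\lambda>0$, then $\psi$ is constant.*

Thus no nonconstant statistic has mean 1 for all baselines. For example, take $w=(2,1)$, alternative weights $w'=(4,1)$, and $y=\mathrm e^{-\lambda}$. The ratio $K(D;w')/K(D;w)$ has mean $1+y(1-y)^2/5>1$. Over many such pairs, the mean of the product grows exponentially.

**A stopping representation.** We propose the ratio
$$
m(D;w',w)=\min_{i\in D}\frac{K_i(D;w')}{K_i(D;w)},\qquad m(\emptyset;w',w)=1. \tag{3}
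$$
If $d=1$, this is the usual factor of Cox's partial likelihood ratio. In the preceding example, its mean is $1-(1-y)^2(2+y)/5$.

For fixed $w$ and $\lambda>0$, define
$$
A(D)=\frac{\int_\lambda^\infty P_t(D)\,\mathrm dt}{\int_0^\infty P_t(D)\,\mathrm dt}\quad(D\ne R),\qquad A(R)=1 .
$$

**Theorem 1.** *Let $R$ be a nonempty finite set, $w$ and $w'$ positive weights, and $\lambda>0$.*

*(i) $A(D\setminus i)\le A(D)$ for all $i\in D\subseteq R$.*

*(ii) Rank $R$ by independent exponential variables with rates $w'$, and let $U$ be an independent uniform variable on $(0,1)$. Stop at the first initial segment $D$ of the ranking, possibly empty, for which $A(D)\ge U$. The probability of stopping at $D\neq\emptyset$ with last member $i$ is*
$$
K_i(D;w')\{A(D)-A(D\setminus i)\}. \tag{4}
$$
*If $w'=w$, the stopped set has distribution $P_\lambda$.*

*(iii) $\sum_{D\subseteq R}P_\lambda(D)\,m(D;w',w)\le1$.*

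The baseline enters (4) only through the factor in braces, which is free of $w'$. Hence $K_i(D;w')/K_i(D;w)$ is a true likelihood ratio for the stopped set and its last member. The last member belongs to this auxiliary construction, and need not be distributed as the last actual failure in the interval. Taking the minimum in (3) removes the need to know it.

**Tests and confidence regions.** For each $\beta$, fix in advance a probability distribution $\pi_\beta$ on $\mathbb R^p$. Following the method of mixtures (Robbins 1970), set
$$
M_k(b,\beta)=\prod_{j=1}^km\{D_j;w_j(b),w_j(\beta)\},\qquad
\mathcal C_k=\Big\{\beta:\int M_k(b,\beta)\,\pi_\beta(\mathrm db)<1/\alpha\Big\}.
$$

**Corollary 1.** *Under Assumption 1, $M_k(b,\beta^*)$ is a nonnegative supermartingale in $k$, starting at 1, for every $b$. For every $\alpha\in(0,1)$,*
$$
P(\beta^*\in\mathcal C_k\text{ for all }k)\ge1-\alpha .
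$$

Coverage holds even for matched pairs on a coarse grid, or when $p$ exceeds the sample size.

**Cost of the minimum.** Define
$$
\omega=\max_j\max_{i,l\in R_j}(x_{ji}-x_{jl})^{\mathrm T}(b-\beta),\qquad
\Gamma=\max_{c\in\{b,\beta\}}\max_j\max_{i,l\in R_j}\exp\{(x_{ji}-x_{jl})^{\mathrm T}c\}.
$$

**Theorem 2.** *For every data set and all $b,\beta$,*
$$
0\le\ell(b)-\ell(\beta)-\log M_J(b,\beta)\le\omega\,\Gamma H,\qquad
H=\sum_{j:\,d_j\ge2}\ \sum_{k=r_j-d_j+1}^{r_j}\frac1k .
$$
*If there are $n$ subjects in $s$ strata and no subject enters late or re-enters, then $H\le s(1+\log n)$.*

For unstratified data with bounded covariates, bounded $\beta$ and $|b-\beta|=O(n^{-1/2})$, the cost is therefore $O(n^{-1/2}\log n)$ for every tie pattern.

## 4 Large-sample inference

**Point estimation.** The function $\ell$ is concave; let $\hat\beta$ be a maximizer. By Theorem 2, the efficiency of $M_J$ reduces to that of $\ell$. Put
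$$
\phi(z)=\frac z{\mathrm e^z-1},\qquad g(z)=z+\phi(z)=\frac{z}{1-\mathrm e^{-z}},\qquad v(z)=z\phi(z).
$$
Within a risk set, the derivative of $\log P_t(D)$ in $\log w_i$ is
$$
u_i(t)=D_i\,g(tw_i)-tw_i ,
$$
where $D_i=1\{i\in D\}$. Under $P_\lambda$, the variable $u_i(\lambda)$ has mean 0 and variance $v(\lambda w_i)$. The efficient score of the risk set is $\sum_i(x_i-\xi)u_i(\lambda)$, where $\xi=\sum_iv(\lambda w_i)x_i/\sum_iv(\lambda w_i)$.

**Proposition 2.** *Let $w_i=\exp(x_i^{\mathrm T}\beta)$. Suppose that $|x_i|\le B$, $B^{-1}\le w_i\le B$ and $0<\lambda\le B$. There is a constant $C$, depending only on $B$, such that for a risk set of any size,*
$$
E_\lambda\Big|\nabla_\beta\log K(D;w)-\sum_{i\in R}(x_i-\xi)u_i(\lambda)\Big|\le C\lambda .
$$

Because the bound is proportional to $\lambda$, its sum over intervals is controlled by the cumulative hazard, however fine the grid. In the next assumption, everything except $\beta^*$, $B$ and $I$ may depend on $n$.

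**Assumption 2.**

(a) There are $n$ independent subjects following (1), identically distributed within each of $s=o(n^{1/2})$ strata. Covariates $X_i$ are time-independent. Right censoring occurs at grid points and is independent of the event time given $X_i$.

(b) $|X_i|\le B$, and the $\lambda_j$ are nonrandom with sum at most $B$ in each stratum.

(c) The matrix $I_n$ below converges to a positive definite matrix $I$.

With $R_{ji}=1\{i\in R_j\}$ and $v_{ji}=v\{\lambda_j\exp(X_i^{\mathrm T}\beta^*)\}$, define
$$
\bar\xi_j=\frac{\sum_iE(R_{ji}v_{ji}X_i)}{\sum_iE(R_{ji}v_{ji})},\qquad
I_n=\frac1n\sum_{j,i}E\{R_{ji}v_{ji}(X_i-\bar\xi_j)^{\otimes2}\},
$$
where $x^{\otimes2}=xx^{\mathrm T}$ and $0/0=0$. This is the Fisher information for $\beta$, per subject, when all the $\lambda_j$ are unknown. Nothing is assumed about the number of intervals or the sizes of individual risk sets.

**Theorem 3.** *Under Assumption 2, the following hold as $n\to\infty$.*

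*(i) There are random vectors $Z_n$ converging in distribution to $\mathrm N(0,I)$ such that, uniformly for $h$ in compact sets, both $\ell(\beta^*+n^{-1/2}h)-\ell(\beta^*)$ and $\log M_J(\beta^*+n^{-1/2}h,\beta^*)$ equal*
$$
h^{\mathrm T}Z_n-\tfrac12h^{\mathrm T}Ih+o_p(1). \tag{5}
$$
*Moreover, $n^{1/2}(\hat\beta-\beta^*)=I^{-1}Z_n+o_p(1)$, which converges in distribution to $\mathrm N(0,I^{-1})$.*

*(ii) Fix $h$. Let $Q_n$ be the law with $\beta^*$ replaced by $\beta^*+n^{-1/2}h$, and let $M=M_J(\beta^*+n^{-1/2}h,\beta^*)$. If $M'\ge0$ is any statistic with expectation at most 1 under $\beta^*$ for all baseline hazards, then*
$$
\limsup_{n\to\infty}E_{Q_n}\min(M'/M,\,c)\le1\qquad\text{for every }c<\infty .
$$

*(iii) Let $\pi_\beta=\mathrm N(\beta,\Sigma/n)$ with $\Sigma$ positive definite, and let $\Theta$ be a compact set with $\beta^*$ in its interior. Put*
$$
q_n(\beta)=n(\beta-\hat\beta)^{\mathrm T}I(I+\Sigma^{-1})^{-1}I(\beta-\hat\beta),\qquad
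c_\alpha=2\log(1/\alpha)+\log\det(\mathrm{Id}+\Sigma I).
$$
*For every $\varepsilon>0$, with probability tending to 1,*
$$
\{q_n\le c_\alpha-\varepsilon\}\subseteq\mathcal C_J\cap\Theta\subseteq\{q_n\le c_\alpha+\varepsilon\}.
$$

Part (ii) is an asymptotic form of the numeraire property, which characterizes the growth-optimal statistic among those with null expectation at most 1 (Larsson et al. 2025). The competitor $M'$ may be tailored to the true baseline hazard. The ellipsoid in (iii) is Robbins's mixture region for a normal observation with covariance $(nI)^{-1}$.

**Fixed-sample tests.** That ellipsoid is larger than the Wald region, as it is for normal data. If monitoring over time is not needed, the difference can be made arbitrarily small.

**Corollary 2.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is a test of $\beta^*=\beta$ with the following properties. For independent subjects following (1) with conditionally independent censoring, its level is at most $\alpha$ for every $n$. Under the null hypothesis and Assumption 2, the probability that it disagrees with the test rejecting when $2\{\ell(\hat\beta)-\ell(\beta)\}>\chi^2_{p,1-\alpha}$ has upper limit at most $\varepsilon$.*

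The likelihood ratio of $Q_n$ to the null law has bounded second moment. Hence the limiting difference in local power is $O(\varepsilon^{1/2})$ for fixed $h$. The construction reproduces a fixed-sample test by successive bets, an idea found in Shafer & Vovk (2001) and Koning & van Meer (2025).

## 5 Comparison and extension

**Hazard probability and odds models.** In the hazard odds model, Cox's conditional likelihood ratio is already a martingale. In the hazard probability model, $P(D_i=1)=\lambda w_i$, the Breslow–Peto ratio is $\prod_{i\in D}\rho_i$ with $\rho_i=w_i'w(R)/\{w_iw'(R)\}$. The standard Poisson bound gives
$$
E\prod_{i\in D}\rho_i=\prod_{i\in R}\{1+\lambda w_i(\rho_i-1)\}\le\exp\Big\{\lambda\sum_{i\in R}w_i(\rho_i-1)\Big\}=1 .
$$
This is a finite-sample counterpart of Tan's (2020, Corollary 1) finding that the usual Breslow–Peto variance is conservative. Thus each of the three models has a valid extension of the partial likelihood ratio. Only (3) concerns the continuous-time hazard ratio.

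**A sharper ratio.** For $D\neq\emptyset$, one may replace (3) by
$$
\inf_{\lambda>0}\ \frac{\sum_{i\in D}K_i(D;w')\{A(D)-A(D\setminus i)\}}{P_\lambda(D)} ,
$$
where $A$ depends on $\lambda$. By Theorem 1(ii), this is at least (3) and still has expectation at most 1. If the null weights are equal within $D$, it equals $K(D;w')/K(D;w)$. So no correction is needed under equal hazards, in agreement with the known validity of averaging over random orderings in that case.

**General relative risks.** Theorem 1 does not use log-linearity. Corollary 1 therefore extends to any specified positive relative risk function, and the alternative weights may be any positive functions of past data.

## 6 Conclusion

Grouped survival data can be represented as rank data with one label missing per tied set. Minimizing over that label gives finite-sample inference on Cox's hazard ratio, and under Assumption 2 it costs nothing to first order. The guarantee concerns monitoring on the time scale of the model. It does not cover censoring within intervals, or calendar-time monitoring under staggered entry. With $n^{1/2}$ or more strata the regions remain valid, but we make no efficiency claim. Intervals for single coefficients follow by projection and can be conservative. Numerical performance at moderate sample sizes remains to be studied.

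# Supplementary Material

## I Preliminary facts

We use three published results.

- A nonnegative supermartingale starting at 1 ever reaches $1/\alpha$ with probability at most $\alpha$ (Ville 1939).
- Integrating a log-concave function over some of its arguments leaves a log-concave function (Prékopa 1973).
- Suppose that concave random functions equal $h^{\mathrm T}Z_n-h^{\mathrm T}Ih/2+o_p(1)$ for each $h$, with $Z_n=O_p(1)$ and $I$ positive definite. Then the expansion is uniform on compact sets, and their maximizers are $I^{-1}Z_n+o_p(1)$ (Hjort & Pollard 1993).

Let $T_{(1)}<\cdots<T_{(r)}$ be the ordered exponential times. Given the ranking, their successive gaps are independent exponential variables, each with rate equal to the total weight still at risk. Also,
$$
K(D;w)=\sum_{\sigma}\prod_{k=1}^d\frac{w_{\sigma_k}}{w(R\setminus\{\sigma_1,\ldots,\sigma_{k-1}\})},
$$
where $\sigma$ runs over the orderings of $D$. If $w_i=\exp(x_i^{\mathrm T}\beta)$ and $|x_i|\le B$, then
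$$
|\nabla\log K|\le2Bd,\qquad -B^2d\,\mathrm{Id}\le\nabla^2\log K\le0 . \tag{S1}
$$
The gradient bound and the lower Hessian bound hold for the logarithm of each product. They pass to the sum, whose log gradient is an average of the individual ones, and whose log Hessian is an average of the individual ones plus a covariance matrix. For the upper bound, the density of $(\log T_i)_{i\in R}$ is jointly log-concave in its arguments and $\beta$. Since $K$ is its integral over a fixed convex set, Prékopa's theorem applies.

Finally, $\phi$ decreases from $\phi(0)=1$. The function $g$ is increasing, satisfies $1\le g(z)\le1+z$, and has bounded first and second derivatives on $[0,\infty)$.

## II Technical details

**Proof of Proposition 1.** Every $\psi$ can be written as $\sum_{G\subseteq R}c_G\prod_{i\in G}(1-D_i)$. Its mean is $\sum_Gc_G\mathrm e^{-\lambda w(G)}$. Exponentials with distinct rates are linearly independent, so a constant mean forces $c_G=0$ for $G\ne\emptyset$. If the $x_i$ are distinct and $G\ne G'$, then $w(G)-w(G')$ is a nonzero analytic function of $\beta^*$, whose zero set is null. $\square$

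**Proof of Theorem 1.** (i) The case $D=R$ is immediate. Otherwise, $A(D)$ and $A(D\setminus i)$ are the masses of $(\lambda,\infty)$ under densities proportional to $P_t(D)$ and $P_t(D\setminus i)$. The ratio
$$
P_t(D)/P_t(D\setminus i)=\mathrm e^{tw_i}-1
$$
is increasing in $t$, so the first distribution is stochastically larger.

(ii) By (i), $A$ is nondecreasing along every ranking, and it ends at 1. Hence stopping at $D$ with last member $i$ occurs exactly when $D$ is an initial segment ending in $i$ and $A(D\setminus i)<U\le A(D)$. This gives (4). Stopping at $\emptyset$ has probability $A(\emptyset)=\mathrm e^{-\lambda w(R)}=P_\lambda(\emptyset)$.

Now let the rates be $w$, and let $\mathcal O_G$ be the event that $G$ is an initial segment. For $l\notin G$, the probability that $\mathcal O_G$ occurs and the next failure is $l$, at a time in $\mathrm dt$, is $w_lP_t(G)\,\mathrm dt$. Therefore, given $\mathcal O_G$, the time of the next failure is independent of its identity and exceeds $\lambda$ with probability $A(G)$. With $T_{(r+1)}=\infty$, it follows for $D\ne\emptyset$ that
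$$
\begin{aligned}
P_\lambda(D)&=P(\mathcal O_D,\,T_{(d+1)}>\lambda)-P(\mathcal O_D,\,T_{(d)}>\lambda)\\
&=K(D;w)A(D)-\sum_{i\in D}K_i(D;w)A(D\setminus i)\\
&=\sum_{i\in D}K_i(D;w)\{A(D)-A(D\setminus i)\}.
\end{aligned} \tag{S2}
$$
This is the sum of (4) over $i$ when $w'=w$.

(iii) The differences in (S2) are nonnegative, so for $D\neq\emptyset$,
$$
P_\lambda(D)\,m(D;w',w)\le\sum_{i\in D}K_i(D;w')\{A(D)-A(D\setminus i)\}.
$$
The right side is the probability of stopping at $D$ under rates $w'$. These probabilities, together with $A(\emptyset)=P_\lambda(\emptyset)$, sum to 1. $\square$

**Proof of Corollary 1.** Apply Theorem 1(iii) conditionally on $\mathcal F_{j-1}$. If $\lambda_j=0$ or $R_j=\emptyset$, the factor is 1. By Tonelli's theorem, the mixture over $\pi_{\beta^*}$ is also a supermartingale, and Ville's inequality applies. $\square$

**Proof of Theorem 2.** Consider one risk set with $d\ge2$; otherwise there is no discrepancy. The ratio $K(D;w')/K(D;w)$ is a weighted average of the ratios in (3). This proves the lower bound. For the upper bound, it suffices to control the spread of those ratios.

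Put $a_k=x_k^{\mathrm T}(b-\beta)$, and move along the path $w_k=\exp(x_k^{\mathrm T}\beta+\theta a_k)$, $0\le\theta\le1$. On this path, $\max_k w_k/\min_k w_k\le\Gamma$. By (2),
$$
K_i=\int_0^\infty P_t(D)\,\phi(tw_i)\,\frac{\mathrm dt}t .
$$
Let $E_i$ denote expectation under the normalized integrand. This is the law of $T_{(d)}$ given that $D$ is an initial segment ending in $i$. Let
$$
\chi(z)=-z\phi'(z)/\phi(z)=g(z)-1,\qquad c_i=E_i\,\chi(tw_i).
$$
The function $\chi$ is increasing, with $0\le\chi(z)\le z$. Differentiation under the integral gives
$$
\frac{\mathrm d}{\mathrm d\theta}\log K_i=\sum_{k\in R}a_kE_iu_k(t)-a_ic_i .
$$
Multiplying all weights by a constant leaves $K_i$ unchanged. The same formula with all $a_k=1$ therefore gives $\sum_kE_iu_k(t)=c_i$.

Fix $\theta$, and take $i,l\in D$ with $w_i\ge w_l$. Since $\chi$ is increasing, $\phi(tw_i)/\phi(tw_l)$ is nonincreasing in $t$. Thus $t$ is stochastically smaller under $E_i$ than under $E_l$. Each $u_k(t)$ is decreasing, being either $\phi(tw_k)$ or $-tw_k$. Consequently,
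$$
\Delta_k:=E_iu_k-E_lu_k\ge0,\qquad\sum_k\Delta_k=c_i-c_l .
$$
It follows that
$$
\Big|\frac{\mathrm d}{\mathrm d\theta}\log\frac{K_i}{K_l}\Big|
=\Big|\sum_k(a_k-a_i)\Delta_k+(a_l-a_i)c_l\Big|
\le\omega(c_i-c_l)+\omega c_l=\omega c_i .
$$
Given the ranking, the gap during which $k$ subjects remain has mean at most $1/(k\min_q w_q)$. Hence
$$
c_i\le w_iE_it\le\Gamma\sum_{k=r-d+1}^r\frac1k .
$$
This bound does not depend on which of the two weights is larger. Integrating over $\theta$ and summing over risk sets proves the inequality.

Without late entry or re-entry, the ranges $(r_j-d_j,r_j]$ within a stratum are disjoint. This gives $H\le s(1+\log n)$. $\square$

**Proof of Proposition 2.** Positive constants $c$ and $C$ depend only on $B$. Write
$$
\Psi(t)=\sum_i(x_i-\xi)u_i(t),\qquad S(t)=\sum_iu_i(t)=t\,\partial_t\log P_t(D),
$$
and let $\bar x_G$ be the $w$-weighted mean of $x$ over $G$. Since $\phi(\lambda w_i)=1+O(\lambda)$ is bounded away from 0, we have $|\xi-\bar x_R|\le C\lambda$. The event probabilities lie between $c\lambda$ and $\min(B\lambda,\bar p)$, where $\bar p=1-\mathrm e^{-B^2}$. Put $\kappa=(1+\bar p)/2<1$. We bound the contribution of three events.

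*The event $d=0$.* Here $\nabla\log K=0$ and $|\Psi(\lambda)|=\lambda w(R)|\bar x_R-\xi|\le Cr\lambda^2$. The event has probability at most $\mathrm e^{-r\lambda/B}$, so it contributes at most $C\lambda$.

*The event $d>\kappa r$.* By (S1), both terms are at most $Cd$. Hoeffding's inequality gives
$$
E(d;\,d>\kappa r)\le Br\lambda\,P\{1+\mathrm{Bin}(r-1,\bar p)>\kappa r\}\le Cr\lambda\,\mathrm e^{-cr}\le C\lambda .
$$

*The event $1\le d\le\kappa r$.* Here $w(R\setminus D)\ge cr$ and $K=w(R\setminus D)\int_0^\infty P_t(D)\,\mathrm dt$. Let $\mu$ have density proportional to $P_t(D)$. It is the law of $T_{(d+1)}$ given $\mathcal O_D$, so $(E_\mu t^2)^{1/2}\le Cd/r$. Integration by parts gives
$$
E_\mu S(t)=-1,\qquad E_\mu\{(t-\lambda)S(t)\}=-E_\mu(2t-\lambda). \tag{S3}
$$
By the first identity, $\nabla\log K=\bar x_{R\setminus D}-\xi+E_\mu\Psi(t)$. Also $|\Psi''(t)|\le Cd$ for all $t$. With $\rho^2=E_\mu(t-\lambda)^2$, Taylor's theorem yields
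$$
|\nabla\log K-\Psi(\lambda)|\le C(d/r+\lambda)+|\Psi'(\lambda)|\,\rho+Cd\rho^2 . \tag{S4}
$$

To bound $\rho$, use the monotonicity of $\phi$:
$$
t(t-\lambda)\Big\{\frac{S(\lambda)}\lambda-\frac{S(t)}t\Big\}
=t(t-\lambda)\sum_{i\in D}\Big\{\frac{\phi(\lambda w_i)}\lambda-\frac{\phi(tw_i)}t\Big\}
\ge\phi(B^2)\,d\,\frac{(t-\lambda)^2}\lambda .
$$
Take $E_\mu$ and apply the second identity in (S3). This gives
$$
c\,d\rho^2\le C|S(\lambda)|(d/r)\rho+2\lambda\rho+\lambda^2,
$$
and hence $\rho\le C\{|S(\lambda)|/r+\lambda d^{-1/2}\}$.

Now $ES(\lambda)^2\le Cr\lambda$, and
$$
E\frac1{d+1}=\int_0^1Ey^d\,\mathrm dy\le\int_0^1\mathrm e^{-(1-y)Ed}\,\mathrm dy\le\frac C{r\lambda}.
$$
Therefore $E(\rho^2;\,1\le d\le\kappa r)\le C\lambda/r$.

Differentiating $(1-\mathrm e^{-z})g(z)=z$ gives $(1-\mathrm e^{-z})g'(z)-1=-\phi(z)$. Thus
$$
E\Psi'(\lambda)=-\sum_i(x_i-\xi)w_i\phi(\lambda w_i)=0,
$$
and independence gives $E|\Psi'(\lambda)|^2\le Cr\lambda$. By the Cauchy–Schwarz inequality and $d\le r$, each term on the right of (S4) contributes at most $C\lambda$. $\square$

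**Proof of Theorem 3.** Let $P_n$ be the true law. Write $u_{ji}(\beta)$ for $u_i(\lambda_j)$ in risk set $j$ with weights $w_j(\beta)$. Define
$$
G_n(\beta)=n^{-1/2}\sum_i\sum_jR_{ji}(X_i-\bar\xi_j)u_{ji}(\beta),\qquad Z_n=G_n(\beta^*),
$$
with $\bar\xi_j$ held at its value under $P_n$.

A subject has at most one event and a bounded cumulative hazard. Hence the inner sums, and their first two derivatives near $\beta^*$, are uniformly bounded. They are independent across subjects. Under $P_n$, we have $EZ_n=0$, $\mathrm{var}(Z_n)=I_n$ and $E\nabla G_n(\beta^*)=-n^{1/2}I_n$. Thus $Z_n$ converges in distribution to $\mathrm N(0,I)$, and for $\beta_n=\beta^*+n^{-1/2}h$,
$$
G_n(\beta_n)=Z_n-Ih+o_p(1). \tag{S5}
$$

Next, suppose that each $\log\lambda_j+X_i^{\mathrm T}\beta^*$ is increased by $n^{-1/2}c_{ji}$, where the $c_{ji}$ are uniformly bounded functions of $X_i$. Keep the covariate and censoring laws fixed. Each subject's log likelihood has three uniformly bounded derivatives along this direction. The log likelihood ratio to $P_n$ is therefore
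$$
n^{-1/2}\sum_{i,j}R_{ji}c_{ji}u_{ji}(\beta^*)-\frac1{2n}\sum_{i,j}E(R_{ji}v_{ji}c_{ji}^2)+o_p(1). \tag{S6}
$$
The first term has bounded variance, equal to twice the subtracted term, and is asymptotically normal along subsequences on which this variance converges. By Le Cam's first lemma, these laws and $P_n$ are mutually contiguous. Each subject's likelihood ratio has mean 1 and variance $O(n^{-1})$, so the full ratio also has bounded second moment.

(i) Work first under $Q_n$, whose true coefficient is $\beta_n$. Let $\xi_j$ and $\bar\xi_j^{\,n}$ be the risk-set and population weighted means under this law. Let $V_j$ be the sum of the variance weights $v$ over $R_j$. Summing Proposition 2 over risk sets gives
$$
\nabla\ell(\beta_n)=\sum_{j,i}R_{ji}(X_i-\xi_j)u_{ji}(\beta_n)+O_p(s).
$$
Replacing $\xi_j$ by $\bar\xi_j$ changes the sum by a martingale with second moment $\sum_jE(V_j|\xi_j-\bar\xi_j|^2)$. We bound this in two steps.

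Given the membership of $R_j$, its covariates are independent and identically distributed. Hence $V_j(\xi_j-\bar\xi_j^{\,n})$ is a sum of $r_j$ independent centered terms of size $O(\lambda_j)$. Since $V_j\ge cr_j\lambda_j$, it follows that $E(V_j|\xi_j-\bar\xi_j^{\,n}|^2)\le C\lambda_j$.

Passing from $\beta^*$ to $\beta_n$ multiplies the conditional at-risk probabilities and the weights $v$ by $1+O(n^{-1/2})$, uniformly. Hence $|\bar\xi_j^{\,n}-\bar\xi_j|=O(n^{-1/2})$. As $\sum_jV_j\le Cn$, the second moment of the martingale is $O(s)$.

Because $s=o(n^{1/2})$, we obtain $n^{-1/2}\nabla\ell(\beta_n)=G_n(\beta_n)+o_p(1)$ under $Q_n$. By contiguity, the same holds under $P_n$. With (S5), for every fixed $h$,
$$
n^{-1/2}\nabla\ell(\beta^*+n^{-1/2}h)=Z_n-Ih+o_p(1). \tag{S7}
$$
Along a segment, the increment of a concave function lies between the right and left Riemann sums of its derivative. Thus (S7) gives (5) for $\ell$ at each $h$. The Hjort–Pollard result gives uniformity and the expansion of $\hat\beta$.

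For $M_J$, realize a risk set by exponential times, and add $1/k$ at a failure that occurs when $k$ subjects remain. The compensator of this process grows at rate at most $\max_iw_i\le C$. Hence $EH\le C\sum_j\lambda_j\le Cs$. Theorem 2 now gives, uniformly for $\beta$ and $h$ in compact sets,
$$
\log M_J(\beta+n^{-1/2}h,\beta)=\ell(\beta+n^{-1/2}h)-\ell(\beta)+O_p(sn^{-1/2}). \tag{S8}
$$

(ii) Let $P_n^h$ have coefficient $\beta^*$ and baseline increments $\lambda_j\exp(n^{-1/2}h^{\mathrm T}\bar\xi_j)$. Put $L_n=\mathrm dQ_n/\mathrm dP_n^h$. Apply (S6) with $c_{ji}=h^{\mathrm T}X_i$ and with $c_{ji}=h^{\mathrm T}\bar\xi_j$, and subtract. By the definition of $\bar\xi_j$, the result is that $\log L_n$ has expansion (5).

Thus $L_n/M\to1$ in probability under $P_n$, and by contiguity under $Q_n$. Since $P_n^h$ is a null law, $E_{Q_n}(M'/L_n)=E_{P_n^h}M'\le1$. For every $\delta>0$,
$$
E_{Q_n}\min(M'/M,c)\le1+\delta+c\,Q_n(L_n/M>1+\delta).
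$$
Let $n\to\infty$ and then $\delta\to0$.

(iii) Write $\beta=\hat\beta+n^{-1/2}z$, and let $\bar M(\beta)$ be the mixture defining $\mathcal C_J$. Fix $a<\infty$. For $|z|\le a$, the integrand is at most $\exp\{\ell(\hat\beta)-\ell(\beta)\}=O_p(1)$, by Theorem 2. So the tails of the normal mixture are negligible. By (5) and (S8), uniformly for $|z|\le a$,
$$
\begin{aligned}
\bar M(\beta)&=\int\exp(-h^{\mathrm T}Iz-h^{\mathrm T}Ih/2)\,\mathrm N(0,\Sigma)(\mathrm dh)+o_p(1)\\
&=\det(\mathrm{Id}+\Sigma I)^{-1/2}\exp\{q_n(\beta)/2\}+o_p(1).
\end{aligned}
$$

It remains to exclude points of $\Theta$ with $|z|>a$. Put $y=n^{-1/2}\nabla\ell(\beta)$. By concavity, $|y|\ge\{\ell(\hat\beta)-\ell(\beta)\}/|z|$, and this quotient is nondecreasing along rays from $\hat\beta$. Hence, with probability tending to 1, $|y|\ge ca$ at all such points, where $c>0$ depends only on $I$. By (S1),
$$
\ell(\beta+n^{-1/2}h)-\ell(\beta)\ge h^{\mathrm T}y-B^2|h|^2/2 .
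$$
The set $\{h:|h|\le1,\ h^{\mathrm T}y\ge|y|/2\}$ has $\mathrm N(0,\Sigma)$ probability bounded away from 0. With (S8), this gives $\bar M(\beta)\ge c'\mathrm e^{ca/2}$ at all these points, with probability tending to 1, where $c'>0$ is free of $a$. For large $a$ the bound exceeds $1/\alpha$. $\square$

**Proof of Corollary 2.** Let $W$ be a standard Brownian motion in $\mathbb R^p$, and let $c=\chi^2_{p,1-\alpha}$. Choose $c'>c$ with $P(c<|W_1|^2\le c')\le\varepsilon/4$. Since $P(|W_1|^2\ge c')<\alpha$, there is a smooth function $f>0$ with $Ef(W_1)=1$ that equals a constant greater than $1/\alpha$ on $\{|z|^2\ge c'\}$.

The function $a(t,z)=\nabla_z\log Ef(z+W_{1-t})$ is bounded and continuous. Itô's formula gives
$$
\log f(W_1)=\int_0^1a(t,W_t)^{\mathrm T}\mathrm dW_t-\frac12\int_0^1|a(t,W_t)|^2\,\mathrm dt .
$$
Let $Y_k$ be the left-endpoint sum for the right side with $k$ equal steps, omitting the first step. Then $Y_k\to\log f(W_1)$ in probability. Fix $k$ such that
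$$
P\{|W_1|^2\ge c',\ Y_k\le\log(1/\alpha)\}\le\varepsilon/4 . \tag{S9}
$$

Without looking at the data, divide each stratum as evenly as possible among $k$ groups. For group $q$, let $\ell^{(q)}$ and $M^{(q)}$ be the statistics $\ell$ and $M_J$, and put $Z^{(q)}=n^{-1/2}\nabla\ell^{(q)}(\beta)$. From group 1, form the matrix with columns
$$
kn^{-1/2}\{\nabla\ell^{(1)}(\beta)-\nabla\ell^{(1)}(\beta+n^{-1/2}e_l)\},\qquad l=1,\ldots,p,
$$
where the $e_l$ are the coordinate vectors. Let $\hat I$ be its symmetric part if that is positive definite, and the identity otherwise. For $q\ge2$, set
$$
h_q=\hat I^{-1/2}\,a\Big(\frac{q-1}k,\ \hat I^{-1/2}\sum_{q'<q}Z^{(q')}\Big).
$$
The test rejects when $\tilde M=\prod_{q=2}^kM^{(q)}(\beta+n^{-1/2}h_q,\beta)\ge1/\alpha$.

The groups are independent, and $h_q$ depends only on earlier groups. Corollary 1 therefore gives $E\tilde M\le1$ under the null hypothesis, so the level is at most $\alpha$.

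Under Assumption 2, each group has total information $nI_n/k+O(s)$, and the proof of Theorem 3(i) applies to it. By (S7), $\hat I\to I$ in probability. The vectors $I^{-1/2}Z^{(q)}$ converge jointly in distribution to the increments of $W$, and $\sum_qZ^{(q)}=Z_n+o_p(1)$. By the uniformity in (5),
$$
\big(2\{\ell(\hat\beta)-\ell(\beta)\},\ \log\tilde M\big)\to(|W_1|^2,\ Y_k)
$$
in distribution.

By (S9) and the choice of $c'$, the probability that only the likelihood ratio test rejects has upper limit at most $\varepsilon/2$. That test has limiting size $\alpha$, and the new test has size at most $\alpha$. Hence the probability that only the new test rejects also has upper limit at most $\varepsilon/2$. $\square$
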